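\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bbeta}{\boldsymbol{\beta}}

\begin{document}

\begin{center}
\textbf{\Large A Direct Proof of the Pairwise D-Optimality Conditions\\[2mm]
for the Rasch Counts Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the Rasch Poisson and Poisson-Gamma counts models with $K$ binary
item features. Gra{\ss}hoff, Holling, and Schwabe showed that the uniform
design on the items with at most one feature is locally $D$-optimal exactly
when one inequality holds for each pair of features. We give a short,
self-contained proof of this theorem. When the inverse weight function is
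multiplied out, the pairwise inequalities turn out to compare the coefficients
of two polynomials. Optimality then follows from the inequality of the
arithmetic and geometric means. Neither an induction on the number of features
nor the equivalence theorem is needed.
\end{abstract}

\noindent
\textbf{Key Words:} local $D$-optimality, Rasch counts model, negative binomial
regression, binary predictors

\section{Introduction}

The counts model of Rasch (1960) describes a test score as a Poisson variable
whose mean is the ability of the person times the easiness of the item. If
items are generated by rules, their easiness can be explained by $K$ binary
features, and calibrating the test amounts to estimating the effects of these
features. One then has to decide how often each of the $2^K$ possible items
should be presented. Difficult items produce small counts and carry little
information. For strong effects it is therefore natural to present only the
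item without any feature and the $K$ items with a single feature.

For two features, Gra{\ss}hoff, Holling, and Schwabe (2013, 2016) determined
when this design is locally $D$-optimal. For general $K$, the equivalence
theorem of Kiefer and Wolfowitz (1960) leads to one inequality per item. Such
systems are given by Kahle, Oelbermann, and Schwabe (2016, Theorem~3.3) for
Poisson models with interactions, and by Idais (2019, Theorem~5.3) for
generalized linear models with main effects. The main theorem of Gra{\ss}hoff,
Holling, and Schwabe (2018) says that in the Rasch counts model only the items
with exactly two features have to be checked.

Their proof, the only one known to us, has two stages. First the information
matrix is inverted and the equivalence theorem is applied. Then the resulting
inequalities are verified by induction on the number $m$ of features in an
item. This uses a family of auxiliary functions $\varphi_m$, a formula for
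$\varphi_{m+1}-\varphi_m$, and the estimate $\prod_j z_j\geq 1+\sum_j(z_j-1)$
for $z_j\geq 1$, which bounds that difference by a sum of values of
$\varphi_2$.

Here the whole second stage is replaced by one identity, obtained by
multiplying out a product. It shows all the inequalities at once, and it shows
why pairs decide the matter. What remains is to compare the determinant of a
matrix with its trace.

Sections~2 and~3 fix the model and the design problem. Section~4 states the
identity and the theorem, and Section~5 discusses the argument. Complete proofs
are given in the appendix.

\section{The Rasch counts model}

An item is a vector $\bx=(x_1,\ldots,x_K)^\top\in\{0,1\}^K$, where $x_k=1$
means that feature $k$ is present. We write $|\bx|=\sum_k x_k$. The easiness of
the item is $\sigma=\exp(\bff(\bx)^\top\bbeta)$, where
$\bff(\bx)=(1,x_1,\ldots,x_K)^\top$ and
$\bbeta=(\beta_0,\ldots,\beta_K)^\top$ has $p=K+1$ components. Given the
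ability $\theta$, the score $Y$ is Poisson with mean $\theta\sigma$.

In the Poisson-Gamma model, $\theta$ follows a Gamma distribution with given
shape $a>0$ and scale $b>0$. With $\theta_0=ab$, the score is then negative
binomial with mean $\theta_0\sigma$ and variance $(1+b\sigma)\theta_0\sigma$.
We include the Poisson model with known ability $\theta_0$ as the case $b=0$.
Observations are independent.

\section{Information and design}

One observation at $\bx$ has Fisher information
$\theta_0\sigma(1+b\sigma)^{-1}\bff(\bx)\bff(\bx)^\top$. Put
\[
c=b\exp(\beta_0)\geq 0,\qquad u_k=\exp(-\beta_k)-1\quad(k=1,\ldots,K).
\]
Thus $u_k$ is the relative gain in the difficulty $1/\sigma$ caused by feature
$k$, and $\beta_k\leq 0$ means $u_k\geq 0$. Since
$\exp(-\beta_kx_k)=1+u_kx_k$ for binary $x_k$, the information equals
$\theta_0\exp(\beta_0)\,q(\bx)^{-1}\bff(\bx)\bff(\bx)^\top$ with the inverse
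weight function
\begin{equation}\label{q}
q(\bx)=c+\prod_{k=1}^K(1+u_kx_k)>0 .
\end{equation}
The constant factor $\theta_0\exp(\beta_0)$ does not affect the comparison of
designs and will be omitted. Gra{\ss}hoff et al.\ (2018) work with $\theta_0=1$
and $\beta_0=0$, in which case $c=b$.

An approximate design $\xi$ assigns weights $w_{\bx}\geq 0$ with sum one to the
items. It is locally $D$-optimal at $\bbeta$ if no other approximate design
gives a larger determinant of the information matrix
\[
\bM(\xi)=\sum_{\bx}w_{\bx}\,q(\bx)^{-1}\bff(\bx)\bff(\bx)^\top .
\]

\section{Optimal design under pairwise conditions}

Let $\bx_0$ be the item without features, and let $\bx_k$ be the item with
feature $k$ alone. The design $\xi_0$ gives weight $1/p$ to each of
$\bx_0,\ldots,\bx_K$. The values of $q$ at these items are $q_0=c+1$ and
$q_k=q_0+u_k$. At the item with exactly the two features $j$ and $k$ its value
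is $q_{jk}=q_0+u_j+u_k+u_ju_k$. Hence
\begin{equation}\label{pair}
q_{jk}-q_0-q_j-q_k=u_ju_k-2q_0 .
\end{equation}
As in the earlier work, $q$ will be compared with the quadratic function
\[
h(\bx)=q_0(1-|\bx|)^2+\sum_{k=1}^K q_kx_k^2 .
\]
The difference can be written down explicitly.

\medskip\noindent
\textbf{Lemma~1.} \textit{For all $\bx\in\{0,1\}^K$,
\begin{equation}\label{identity}
q(\bx)-h(\bx)=\sum_{j<k}(q_{jk}-q_0-q_j-q_k)\,x_jx_k
+\sum_{|S|\geq 3}\ \prod_{k\in S}u_kx_k ,
\end{equation}
where $S$ runs over subsets of $\{1,\ldots,K\}$.}

\medskip
For $\beta_1,\ldots,\beta_K\leq 0$ the last sum is nonnegative. Only the
coefficients belonging to pairs can be negative, and these give the conditions
of the theorem.

\medskip\noindent
\textbf{Theorem~1} (Gra{\ss}hoff, Holling, \& Schwabe, 2018)\textbf{.}
\textit{Let $b\geq 0$ and $\beta_1,\ldots,\beta_K\leq 0$. Then $\xi_0$ is
locally $D$-optimal at $\bbeta$ if and only if}
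\begin{equation}\label{cond}
q_0+q_j+q_k\leq q_{jk}\qquad\textit{for all }1\leq j<k\leq K .
\end{equation}

Condition~(\ref{cond}) is unchanged if $q$ is multiplied by a positive
constant, so it does not depend on the normalization in Section~3.
By~(\ref{pair}), it reads
\[
(\exp(-\beta_j)-1)(\exp(-\beta_k)-1)\geq 2\,(1+b\exp(\beta_0))
\]
in the original parameters. Two small complements can be read off from the
proof.

\medskip\noindent
\textbf{Corollary~1.} \textit{Theorem~1 remains true without the sign
restriction on $\beta_1,\ldots,\beta_K$. If~(\ref{cond}) holds, then $\xi_0$ is
the only locally $D$-optimal design.}

\section{Discussion}

The contribution of this article is the use of the identity~(\ref{identity}).
Gra{\ss}hoff et al.\ (2018) bound a product by its constant and linear terms in
each step of an induction. Keeping the quadratic terms as well makes the
induction unnecessary. The other ingredients are known. The coordinates
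$(1-|\bx|,x_1,\ldots,x_K)$ and the function $h$ occur in their paper. Bounding
a determinant by a trace, and moving a little weight to a new point, are the
classical arguments behind the equivalence theorem (Kiefer \& Wolfowitz, 1960;
see also Silvey, 1980). In the present situation each takes only a few lines,
so we carry them out directly.

The proof also isolates the property of the model that is used. Any positive
function $q$ on $\{0,1\}^K$ is a multilinear polynomial. Its constant term is
$q_0$, the coefficient of $x_k$ is $q_k-q_0$, and that of $x_jx_k$ is
$q_{jk}-q_j-q_k+q_0$. Therefore~(\ref{identity}) holds for every such $q$, once
the last sum is replaced by the terms of $q$ of degree at least three. If these
terms have nonnegative coefficients, the proof of Theorem~1 applies unchanged,
and~(\ref{cond}) again characterizes the optimality of $\xi_0$. This concerns
main effects only. With interactions in the linear predictor the analogous
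reduction fails (Kahle et al., 2016, Example~3.4).

\section*{Appendix: Proofs}

\noindent\textbf{Proof of Lemma~1}

Since $x_k^2=x_k$, we have $(1-|\bx|)^2=1-|\bx|+2\sum_{j<k}x_jx_k$. Insert this
and $q_k=q_0+u_k$ into $h$, and multiply out the product in~(\ref{q}):
\begin{align*}
h(\bx)&=q_0+\sum_k u_kx_k+\sum_{j<k}2q_0\,x_jx_k ,\\
q(\bx)&=q_0+\sum_k u_kx_k+\sum_{j<k}u_ju_k\,x_jx_k
+\sum_{|S|\geq 3}\ \prod_{k\in S}u_kx_k .
\end{align*}
Now subtract and use~(\ref{pair}). \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem~1}

Let
\[
\bv(\bx)=q(\bx)^{-1/2}
\bigl(\sqrt{q_0}\,(1-|\bx|),\ \sqrt{q_1}\,x_1,\ \ldots,\ \sqrt{q_K}\,x_K\bigr)^\top ,
\]
so that $\|\bv(\bx)\|^2=h(\bx)/q(\bx)$. We have
$\bv(\bx)=q(\bx)^{-1/2}\bA\bff(\bx)$ for a fixed triangular matrix $\bA$ with
positive diagonal. Hence we may maximize the determinant of
\[
\bN(\xi)=\bA\bM(\xi)\bA^\top=\sum_{\bx}w_{\bx}\,\bv(\bx)\bv(\bx)^\top
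\]
in place of that of $\bM(\xi)$. The vectors $\bv(\bx_0),\ldots,\bv(\bx_K)$ are
the standard basis of $\mathbb{R}^p$, so $\bN(\xi_0)=\bI/p$.

Suppose that~(\ref{cond}) holds. Then every term on the right
of~(\ref{identity}) is nonnegative. Thus $\|\bv(\bx)\|^2\leq 1$ for all $\bx$,
and $\operatorname{tr}\bN(\xi)\leq 1$ for all $\xi$. The inequality of the
arithmetic and geometric means, applied to the nonnegative eigenvalues of
$\bN(\xi)$, gives
\begin{equation}\label{amgm}
\det\bN(\xi)\leq\bigl(\operatorname{tr}\bN(\xi)/p\bigr)^p\leq p^{-p}
=\det\bN(\xi_0).
\end{equation}

Suppose that~(\ref{cond}) fails for a pair $j<k$. At the item with exactly
these two features, $\|\bv\|^2=(q_0+q_j+q_k)/q_{jk}>1$. For $t\geq 0$, let
$\xi_t$ give weight $t/(p+t)$ to this item and weight $1/(p+t)$ to each of
$\bx_0,\ldots,\bx_K$. Then
\[
\det\bN(\xi_t)=\det\frac{\bI+t\,\bv\bv^\top}{p+t}
=\frac{1+t\|\bv\|^2}{(p+t)^p}.
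\]
The logarithmic derivative at $t=0$ is $\|\bv\|^2-1>0$, so $\xi_0$ is not
optimal. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Corollary~1}

The sign restriction was used only to make the last sum in~(\ref{identity})
nonnegative when~(\ref{cond}) holds. For $K\leq 2$ this sum is empty. For
$K\geq 3$, condition~(\ref{cond}) gives $u_ju_k\geq 2q_0\geq 2$ for all pairs,
so the $u_k$ are nonzero and have a common sign. They cannot be negative,
because $u_k>-1$ would then give $u_ju_k<1$. Hence the sum is nonnegative in
any case.

If~(\ref{cond}) holds and $\xi$ is optimal, then equality holds
throughout~(\ref{amgm}). All eigenvalues of $\bN(\xi)$ then equal $1/p$, so
$\bN(\xi)=\bI/p$. In particular, the off-diagonal entries
$\sqrt{q_jq_k}\sum_{\bx}w_{\bx}x_jx_k/q(\bx)$, $1\leq j<k\leq K$, vanish.
Therefore no item with two or more features has positive weight. It follows
that $\bN(\xi)=\operatorname{diag}(w_{\bx_0},\ldots,w_{\bx_K})$, and so
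$\xi=\xi_0$. \hfill$\Box$

\section*{References}
\begin{description}
\item Gra{\ss}hoff, U., Holling, H., \& Schwabe, R. (2013). Optimal design for
count data with binary predictors in item response theory. In D. Uci\'nski,
A.~C. Atkinson, \& M. Patan (Eds.), \textit{mODa 10 -- Advances in
Model-Oriented Design and Analysis} (pp.\ 117--124). Springer.
\item Gra{\ss}hoff, U., Holling, H., \& Schwabe, R. (2016). Optimal design for
the Rasch Poisson-Gamma model. In J. Kunert, C.~H. M\"uller, \& A.~C. Atkinson
(Eds.), \textit{mODa 11 -- Advances in Model-Oriented Design and Analysis}
(pp.\ 133--141). Springer.
\item Gra{\ss}hoff, U., Holling, H., \& Schwabe, R. (2018). D-optimal design
for the Rasch counts model with multiple binary predictors. arXiv:1810.03893.
\item Idais, O. (2019). Locally optimal designs for generalized linear models
within the family of Kiefer $\Phi_k$-criteria. arXiv:1906.02158.
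\item Kahle, T., Oelbermann, K.-F., \& Schwabe, R. (2016). Algebraic geometry
of Poisson regression. \textit{Journal of Algebraic Statistics, 7}, 29--44.
Numbering as in arXiv:1510.05261.
\item Kiefer, J., \& Wolfowitz, J. (1960). The equivalence of two extremum
problems. \textit{Canadian Journal of Mathematics, 12}, 363--366.
\item Rasch, G. (1960). \textit{Probabilistic Models for Some Intelligence and
Attainment Tests}. Copenhagen: Danish Institute for Educational Research.
\item Silvey, S.~D. (1980). \textit{Optimal Design}. London: Chapman \& Hall.
\end{description}

\end{document}
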